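# De-noising of misclassified data by signed simulation under mixed graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Simulation-extrapolation corrects misclassification by simulating more of it. It requires fractional powers of the misclassification matrix, which may not exist, and an extrapolation function, which is rarely known. We ask what can be achieved by running the error mechanism forward, knowing only that each record is reported correctly with probability at least $\pi$. For $\pi>1/2$, we give a signed simulation that removes the bias exactly with at most $\kappa=1/(2\pi-1)$ runs per record on average. With $n$ observations and a budget of $N$ runs, its mean squared error for a statistic bounded by one is at most $\kappa^2/n+\kappa^2(\kappa^2-1)/N$. This is asymptotically minimax, including the constant, among all adaptive procedures. In contrast, the best linear extrapolation has simulation error of order $N^{-(2\pi-1)/\pi}$, up to logarithms. The method recovers a sparse mixed graph on $p$ vertices from $O(\log p)$ observations and runs. For $\pi<1/2$, detecting one edge can require exponentially many observations or runs, even when the matrix is well conditioned.

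**Keywords and phrases:** Graphical model, minimax risk, misclassification, signed simulation, simulation-extrapolation.

## 1. Introduction

Graphical models describe conditional dependence among many variables, and errors in those variables distort the fitted graph. Corrections are available when the errors have a simple known form. For example, [9] treated additive noise in sparse regression and Gaussian graphical models, and [6] treated Ising models whose coordinates are flipped independently at known rates. A more generic tool is simulation-extrapolation (SIMEX), introduced by [3] and adapted to misclassification (MC-SIMEX) by [8]; see also [1].

Chen and Yi [2] applied SIMEX to mixed graphical models. A distinctive feature of their formulation is that the discrete variables are misclassified jointly, through one matrix indexed by all their configurations. In their simulations this matrix has up to $2^{20}$ rows, and the whole record is correct with probability $0.7$, $0.8$ or $0.9$. Their procedure uses fractional powers of the matrix, and their theory assumes that the exact extrapolation function is known. An assumption of the latter kind persists in recent work such as [14].

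A matrix of this size is difficult to estimate or even to store. It may nevertheless be easy to *run*, since a chosen record can be passed through the classifier or masking program that produces the errors. This leads to the question studied here. Can misclassification be undone exactly by simulating more of it, and what is the least simulation that is needed?

The closest work known to us is [17], on readout errors of quantum devices. When all diagonal entries exceed $1/2$, it combines repeated applications of an unknown error matrix with the coefficients of a truncated Neumann series. Its cost does not depend on the number of states. In statistical terms, it is MC-SIMEX with integer powers and polynomial interpolation, and it is biased. Exact corrections by matrix inversion (e.g., [12]) or by the von Neumann–Ulam random walk [4] use numerical entries of the matrix.

We first determine the best accuracy attainable by linear extrapolation. For a root mean squared error $\varepsilon$, every such rule, including that of [17], needs of order $\varepsilon^{-2\pi/(2\pi-1)}$ runs. We then give an exactly unbiased method that needs only order $\varepsilon^{-2}$ runs and uses no entry of the matrix. We prove that its constant cannot be improved, apply it to mixed graphical models, and show that the threshold $1/2$ is sharp.

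Sections 2 and 3 set out the models and the limits of extrapolation. Section 4 describes the method, and Section 5 states its properties. Section 6 evaluates the formulas for the matrix of [2], and Section 7 lists remaining questions. Proofs are given in the appendices.

## 2. Model framework

### 2.1. Mixed graphical model

Split $V=\{1,\dots,p\}$ into continuous vertices $V^{\mathrm C}$ and discrete vertices $V^{\mathrm D}$. Let $X=(X^{\mathrm C},X^{\mathrm D})$, where $X^{\mathrm D}$ takes values in $\mathcal X=\{-1,1\}^{V^{\mathrm D}}$. For graph recovery, we assume that $X$ has density proportional to

$$
\exp\Big\{\sum_{r\in V}\theta_rx_r+\sum_{r<t}\theta_{rt}x_rx_t-\sum_{r\in V^{\mathrm C}}\frac{x_r^2}{2\sigma_r^2}\Big\}. \tag{1}
$$

This is the mixed model of [2] with Gaussian and binary vertices. Its edges are the pairs with $\theta_{rt}=\theta_{tr}\neq0$.

For $r\in V^{\mathrm D}$, put $\ell_r^*(x)=\theta_r+\sum_{t\ne r}\theta_{rt}x_t$. For $r\in V^{\mathrm C}$, let $\ell_r^*$ be $\sigma_r^2$ times this expression. Given the other variables, a continuous $X_r$ is $N(\ell_r^*,\sigma_r^2)$, and a discrete $X_r$ has mass function $e^{x_r\ell_r^*}/(2\cosh\ell_r^*)$.

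### 2.2. Notation and definition

A *channel* is a row-stochastic matrix $P$ on $\mathcal X$. For a function $f$ and a distribution $\mu$, write $Pf(x)=\sum_yP(x,y)f(y)$ and $\mu f=\sum_x\mu(x)f(x)$. Both the maximum norm and its operator norm are denoted by $\|\cdot\|$. Define

$$
\mathcal C_\pi=\{P:\ P(x,x)\ge\pi\text{ for all }x\},
$$

and put $\kappa=1/(2\pi-1)$ for $1/2<\pi<1$.

In all lower bounds, every variable is discrete and $f_0(x)=x_1x_2$. We then identify $x$ with its *cell* $(x_2,\dots,x_p)$ and its *sign* $f_0(x)$. There are $L=2^{p-1}$ cells.

## 3. Noisy data and the limits of extrapolation

### 3.1. Mismeasurement models

We observe $n$ independent copies $X^{*(1)},\dots,X^{*(n)}$ of $X^*=(X^{*\mathrm C},X^{*\mathrm D})$. As in [2],

$$
X^{*\mathrm C}=X^{\mathrm C}+\epsilon,\qquad \Pr(X^{*\mathrm D}=y\mid X)=P(X^{\mathrm D},y), \tag{2}
$$

where $\epsilon\sim N(0,\Sigma_\epsilon)$ is independent of $(X,X^{*\mathrm D})$ and $\Sigma_\epsilon$ is known.

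The channel $P$ is unknown. A *call* at $x\in\mathcal X$ returns a fresh draw from $P(x,\cdot)$. A *procedure* may be randomized, may make calls at any states chosen adaptively, and may stop at a random time. It has *budget* $N$ if its expected number of calls is at most $N$ under every distribution and channel considered.

Calls produce integer powers of $P$. Fractional powers need not be channels at all. Reading its rows as conditional distributions, the matrix in Section 6.1 of [2] is $P=\pi I+(1-\pi)Q$, where $Q$ is the simple random walk on a path through $\mathcal X$. Hence

$$
P^\zeta=\pi^\zeta\sum_{k\ge0}\binom{\zeta}{k}\Big(\frac{1-\pi}{\pi}\Big)^kQ^k .
$$

Only even $k\ge2$ contribute to an entry joining states two steps apart. For $0<\zeta<1$, these binomial coefficients are negative, and so is the entry.

### 3.2. Impact of extrapolation

Consider the simplest target, the mean $\mu f$, where all variables are discrete and $\mu$ is the unrestricted law of $X$. Let $\bar f_0$ be the average of $f$ over the observations. For $k=1,\dots,M$, pass each observation through $k$ successive calls. Repeat this independently $B_k$ times, and let $\bar f_k$ be the average of $f$ over the $nB_k$ outputs. Different levels use different calls, so the cost is $n\sum_kkB_k$.

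Fitting the curve $k\mapsto\bar f_k$ by least squares in any fixed basis, and evaluating it at $-1$, gives a rule

$$
\sum_{k=0}^Mw_k\bar f_k \tag{3}
$$

with deterministic weights. We allow arbitrary weights. A level can be omitted by setting $B_k=w_k=0$.

**Theorem 3.1.** *Fix $\pi\in(1/2,1)$ and let $\omega=(2\pi-1)/\pi$. There are constants $c,C>0$, depending only on $\pi$, such that the following hold for integers $N\ge1$.*

*(a) Suppose that $2^p\ge2N+4$. Every rule (3) with at most $N$ calls has mean squared error at least $cN^{-\omega}$ for $\mu f_0$, for some $\mu$ and some $P\in\mathcal C_\pi$. If each value entering the averages starts from its own independent observation, the same bound holds for every function of the $\bar f_k$, linear or not.*

*(b) Suppose that $N\ge\max\{C,n(\log N)^4\}$. There is a rule (3) with at most $N$ calls whose mean squared error is at most*

$$
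4\kappa^2/n+C(\log N)^4N^{-\omega}
$$

*for all $p$, all $\mu$, all $P\in\mathcal C_\pi$ and all $\|f\|\le1$.*

Thus a root-$n$ consistent rule (3) needs $n^{\pi/(2\pi-1)}$ calls, up to logarithms. The exponent exceeds one, and it diverges as $\pi$ decreases to $1/2$.

## 4. De-noising by signed simulation

### 4.1. Estimation procedure

Steps 1 and 2 remove the misclassification bias from an arbitrary statistic. Steps 3 and 4 use them to estimate the graph.

**Step 1: Signed simulation**

Given an observed state $x\in\mathcal X$, start a list with the single entry $(x,+1)$. While the list is nonempty, take its last entry $(u,s)$, record $(u,s)$, and make a call at $u$. Let $u'$ be the output.

- If $u'=u$, delete the entry.
- If $u'\ne u$, keep the entry and append $(u',-s)$.

Let $(U_1,S_1),\dots,(U_T,S_T)$ be the recorded pairs, so that $T$ is the number of calls. For any function $f$, define

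$$
\widetilde f=\sum_{t=1}^TS_tf(U_t). \tag{4}
$$

**Step 2: Estimation**

Run Step 1 independently $B$ times from each $X^{*\mathrm D(i)}$. For a function $F(x^{\mathrm C},x^{\mathrm D})$, let $Y_i(F)$ be the average of the $B$ values of (4) with $f=F(X^{*\mathrm C(i)},\cdot)$. The same runs serve for every $F$. For purely discrete data, estimate $\mu f$ by

$$
\widehat\mu f=\frac1n\sum_{i=1}^nY_i(f). \tag{5}
$$

**Step 3: Neighbourhood selection**

For an affine function $\ell$ with slope vector $b$ on the continuous coordinates, put $v(\ell)=b^\top\Sigma_\epsilon b$. Define

$$
F_{r,\ell}(x)=\begin{cases}\{x_r-\ell(x)\}^2-v(x_r-\ell),& r\in V^{\mathrm C},\\ \exp\{-x_r\ell(x)-v(\ell)/2\},& r\in V^{\mathrm D}.\end{cases}
$$

These are the least squares loss and the interaction screening loss of [16], with the usual corrections for Gaussian error (cf. [11]).

Let $d,\alpha,\beta$ be the constants of Section 5.1, and let $h>0$. Let $\mathcal G_r$ consist of the affine functions of $(x_t)_{t\ne r}$ having at most $d$ nonzero slopes, taken from a fixed finite $h$-net of $[-\beta,-\alpha]\cup[\alpha,\beta]$, and an intercept taken from such a net of $[-\beta,\beta]$. Divide the observations into $K$ equal groups. Choose $\widehat\ell_r\in\mathcal G_r$ to minimize the median of the $K$ group averages of $Y_i(F_{r,\ell})$.

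**Step 4: Graph assembling**

Join $r$ and $t$ if $\widehat\ell_r$ depends on $x_t$ and $\widehat\ell_t$ depends on $x_r$.

### 4.2. Remarks on the procedure

Step 1 builds an artificial validation sample with weights $\pm1$. Each call supplies a true value and its surrogate. The stopping rule makes the signed surrogates cancel, leaving only the state that was actually observed. The signed true values therefore stand in for the unobserved record. Steps 1 and 2 do not require the value of $\pi$.

The construction combines two classical ideas. Calling until the input is returned is inverse sampling [7], which estimates $1/P(u,u)$ without bias. The alternating signs are those of the Neumann series used in [4]. If the diagonal of $P$ is known, the von Neumann–Ulam walk can be simulated directly by rejection. Step 1 allows it to be unknown and to vary between states.

## 5. Theory

### 5.1. Regularity conditions

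The following conditions are needed only for graph recovery. Here $d\ge1$ and $0<\alpha\le\beta$ are constants.

(A1) Each $\ell_r^*$ has at most $d$ nonzero slopes, with absolute values in $[\alpha,\beta]$, and an intercept in $[-\beta,\beta]$.

(A2) For $r\in V^{\mathrm C}$, we have $\sigma_r^2\ge1/\beta$, $E\exp(X_r^2/\beta)\le2$ and $(\Sigma_\epsilon)_{rr}\le\beta$.

We impose no incoherence condition and no condition on an extrapolation function.

### 5.2. Theoretical results

Define

$$
R(n,N)=\frac{\kappa^2}{n}+\frac{\kappa^2(\kappa^2-1)}{N}.
$$

**Theorem 5.1** (Exact correction)**.** *Let $P\in\mathcal C_\pi$ with $\pi>1/2$. From every starting state $x$, Step 1 satisfies*

$$
ET\le\kappa,\qquad E\widetilde f=P^{-1}f(x),\qquad \operatorname{Var}\widetilde f\le\kappa(\kappa^2-1)\|f\|^2 .
$$

*Consequently, (5) is unbiased, has budget $N=\kappa nB$, and has variance at most $R(n,N)\|f\|^2$.*

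**Theorem 5.2** (Optimality)**.** *Let $1/2<\pi\le\pi_0<1$ and $2^{p-1}\ge n^3$, and write $R=R(n,N)$. Every procedure $\widehat m$ with $n$ observations and budget $N>0$ satisfies*

$$
\sup_{\mu,\ P\in\mathcal C_\pi}E(\widehat m-\mu f_0)^2\ \ge\ (1-CR^{1/5})\,R,
$$

*where $C$ depends only on $\pi_0$.*

Hence (5) is asymptotically minimax for its budget, including the constant, for every $B\ge1$. This holds even for $B=1$, and $\pi$ may approach $1/2$ provided that $R\to0$. The competing procedures may be biased and may spend their calls on estimating $P$.

**Theorem 5.3** (Sparsity recovery)**.** *Assume (1), (2), (A1) and (A2), and let $P\in\mathcal C_\pi$ with $\pi>1/2$. There are constants $h,c,C>0$, depending only on $(d,\alpha,\beta)$, with the following properties.*

*(a) Let $0<\delta<1/2$. Take $B=\lceil\kappa\rceil$ and $K=\lceil C\log(p/\delta)\rceil$ groups of $\lceil C\kappa^2\rceil$ observations. Then Steps 1–4 return the true graph with probability at least $1-\delta$. They use $O\{\kappa^2\log(p/\delta)\}$ observations and a budget of $O\{\kappa^4\log(p/\delta)\}$.*

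*(b) Let $p\ge5$. Any procedure that recovers the graph with probability at least $2/3$ throughout this class needs $n\ge c\kappa^2\log p$. If $\kappa\ge2e^{2\alpha}$, it also needs $N\ge c\kappa^2\log p$, however large $n$ is.*

At $\pi=1/2$, a channel can be singular. One might hope that singularity is the only obstacle below this value. The last theorem shows that it is not.

**Theorem 5.4** (Sharpness of the threshold)**.** *Let $0<\pi<1/2$. There is a family of channels $P\in\mathcal C_\pi$, all satisfying $\|P^{-1}\|\le1/(1-2\pi)$, with the following property. Suppose that, for each channel in the family, a procedure distinguishes the uniform distribution from the Ising model proportional to $e^{\alpha x_1x_2}$, with both error probabilities at most $1/3$. Then*

$$
n(n+N)\ge2^p/1600 .
$$

For these same channels, an analyst holding the matrix can replace (4) by $P^{-1}f(x)$. The proof of Theorem 5.3(a) then recovers the graph from $O\{(1-2\pi)^{-2}\log p\}$ observations. Below $1/2$, therefore, the ability to run a channel can be exponentially less useful than knowledge of its entries.

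## 6. Numerical illustration

We evaluate the formulas for the path matrix of [2] described in Section 3.1. No simulation is involved. Let $f$ alternate between $1$ and $-1$ along the path, so that $Pf=f/\kappa$. The quadratic extrapolant through levels $0,1,2$ has mean $\{1-(2-2\pi)^3\}\mu f$, whatever the number of simulations. Estimator (5) is unbiased, and the calculations in Appendix C give its variance as

$$
\frac{\kappa^2-(\mu f)^2}{n}+\frac{\kappa(\kappa^2-1)}{nB}.
$$

| $\pi$ | Relative bias of the quadratic extrapolant | Mean calls in Step 1, $\kappa$ | $\kappa(\kappa^2-1)$ | Calls for a root-$n$ rule (3) |
|---|---|---|---|---|
| 0.9 | 0.008 | 1.25 | 0.70 | $n^{9/8}$ |
| 0.8 | 0.064 | 1.67 | 2.96 | $n^{4/3}$ |
| 0.7 | 0.216 | 2.50 | 13.13 | $n^{7/4}$ |
| 0.6 | 0.512 | 5.00 | 120.00 | $n^{3}$ |

The first three rows use the values of $\pi$ in [2]. The last column comes from Theorem 3.1 and refers to the worst case over $\mathcal C_\pi$, rather than to this particular matrix.

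## 7. Discussion

When every record is more likely to be reported correctly than incorrectly, its misclassification can be removed in expectation by a bounded average number of further runs. Signed simulation does this with the minimax constant, whereas linear extrapolation loses a power of the budget. Below the threshold $1/2$, no general procedure with dimension-free cost exists.

Some questions are left open. Theorem 5.2 concerns an unrestricted $\mu$. Within model (1), we have determined the optimal order of the sample size, but the optimal budget is located only between $\kappa^2\log p$ and $\kappa^4\log p$. Step 3 examines $O(p^{d+1})$ candidates, and a faster search would be useful. Finally, the Gaussian errors are corrected analytically. Step 1 does not apply to them, since they never return their input exactly.

## Appendix A: Technical lemmas

Throughout this appendix, $1/2<\pi<1$ and $\gamma=(2\pi-1)/(1-\pi)$, so that $\omega=\gamma/(1+\gamma)$. The conformal mapping arguments in Lemmas A.2 and A.3 adapt those developed for population recovery in [10] and [13].

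**Lemma A.1.** *Every $P\in\mathcal C_\pi$ is invertible, with $\|P^{-1}\|\le\kappa$. If $U'\sim P(u,\cdot)$, then $\operatorname{Var}g(U')\le4\pi(1-\pi)\|g\|^2$ for every function $g$.*

**Proof:**

At a maximizer $u$ of $|g|$, we have $|Pg(u)|\ge\{2P(u,u)-1\}\|g\|\ge\|g\|/\kappa$. This proves the first claim.

For the second, assume $\|g\|=1$ and write $P(u,\cdot)=\pi\delta_u+(1-\pi)Q(u,\cdot)$. With $y=|Qg(u)|$, the variance decomposition gives

$$
\operatorname{Var}g(U')\le(1-\pi)(1-y^2)+\pi(1-\pi)(1+y)^2 .
$$

Since $\pi>1/2$, the right side increases on $[0,1]$. Its value at $y=1$ is $4\pi(1-\pi)$. □

**Lemma A.2.** *Let $\tau\ge1$ and $\eta=\gamma e^{-\gamma\tau}/34$. There are numbers $a_j\in[-1/2,1/2]$, $j\ge0$, such that*

$$
b_k=\sum_{j=0}^k\binom kj\pi^{k-j}(1-\pi)^ja_j
$$

*satisfies $b_0=\eta$, $b_1=0$ and $\sum_{k\ge2}b_k^2\le(16\eta e^{-\tau})^2$.*

**Proof:**

Put $\phi(u)=(e^{-\tau u}-1)/(e^\tau-1)$. Then $\phi(0)=0$, $\phi(-1)=1$, and

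$$
|\phi(u)|^2\le16e^{2(y-1)\tau}\quad\text{if }\operatorname{Re}u>-y\text{ and }y\ge0. \tag{A.1}
$$

With $\rho=(1-\pi)/\pi$, define

$$
A(z)=\frac{\eta\rho}{\rho+z}\left[1-\phi\Big(\frac{z}{(1-\pi)(1-z)}\Big)^2\right].
$$

The bracket vanishes at $z=-\rho$, so $A$ is analytic in the unit disc. In that disc, $\operatorname{Re}\{z/(1-z)\}>-1/2$, so (A.1) bounds the bracket by $17e^{\gamma\tau}$. Since $\rho/(1-\rho)=1/\gamma$, the maximum principle gives $|A|\le17\eta e^{\gamma\tau}/\gamma=1/2$. Let the $a_j$ be the Taylor coefficients of $A$. They are real and bounded by $1/2$.

For $s$ near zero, direct substitution gives

$$
\sum_{k\ge0}b_ks^k=\frac1{1-\pi s}A\Big(\frac{(1-\pi)s}{1-\pi s}\Big)=\eta-\eta\,\phi\Big(\frac s{1-s}\Big)^2 .
$$

The last term has a double zero at $s=0$. It is analytic in the unit disc and, by (A.1), bounded there by $16\eta e^{-\tau}$. Parseval's identity completes the proof. □

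**Lemma A.3.** *Let $\tau\ge2$ and $M=\lfloor(1+\gamma)^2\tau^2\rfloor$. There are weights $w_0,\dots,w_M$ with $\sum_kw_k^2\le e^\tau$ such that, for every $P\in\mathcal C_\pi$,*

$$
\Big\|I-\sum_{k=0}^Mw_kP^{k+1}\Big\|\le C\tau e^{-\gamma\tau/2},
$$

*where $C$ depends only on $\pi$.*

**Proof:**

Let $q=1-1/\tau$ and

$$
\Psi(\lambda)=\exp\Big(-\frac{\tau q\lambda}{1-q\lambda}\Big)=\sum_{k\ge0}\psi_k\lambda^k .
$$

Then $\psi_0=1$, and $|\Psi|\le e^{\tau/2}$ for $|\lambda|<1/q$. Hence $|\psi_k|\le e^{\tau/2}q^k$ and $\sum_k\psi_k^2\le e^\tau$. Set $w_k=-\psi_{k+1}$. The matrix in the statement differs from $\Psi(P)$ in norm by at most

$$
\sum_{k\ge M+2}|\psi_k|\le\tau e^{\tau/2-(M+2)/\tau}\le\tau e^{-\gamma\tau/2}.
$$

Write $P=\pi I+(1-\pi)Q$ with $Q$ stochastic, and expand $\Psi\{\pi+(1-\pi)z\}=\sum_jc_jz^j$. By absolute convergence, $\Psi(P)=\sum_jc_jQ^j$. For $|z|<1/q$, the point $y=q\{\pi+(1-\pi)z\}$ satisfies $|y-q\pi|<1-q\pi$. Therefore

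$$
\operatorname{Re}\frac y{1-y}>\frac1{2(1-q\pi)}-1=\frac\gamma2-O(1/\tau).
$$

Cauchy's estimate yields $|c_j|\le Ce^{-\gamma\tau/2}q^j$. Summing over $j$ proves the claim. □

## Appendix B: Proof of Theorem 3.1

**Step 1:** *Construct a difficult channel.*

Apply Lemma A.2 with $\tau=1+(\log N)/\{2(1+\gamma)\}$. Both $\eta^2$ and $e^{2\tau}/N$ are then of order $N^{-\omega}$.

Number $N+2$ of the cells as $0,\dots,N+1$. A state in cell $j\le N$ is unchanged with probability $\pi$. Otherwise it moves to cell $j+1$ and receives a fresh sign with mean $a_{j+1}$. All other states are absorbing. Let $\mu$ be supported on cell $0$, with sign mean $a_0$. Counting the moves gives $\mu f_0=\eta$ and $E\bar f_k=b_{k+1}$ for every level used, since such a level has $k\le N$.

**Step 2:** *Prove part (a).*

Let $W^2=\sum_{k\ge1}w_k^2$. Since $b_1=0$, the mean of (3) has absolute value at most $16\eta e^{-\tau}W$. If $W\le e^\tau/32$, the absolute bias is at least $\eta/2$.

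Given the observations, the simulated values are independent. Each has conditional variance at least $3(1-\pi)/4$, because a move occurs with probability at least $1-\pi$ and produces a fresh sign. As $nB_k\le N$, the variance of (3) is at least $3(1-\pi)W^2/(4N)$. If $W>e^\tau/32$, this is at least $cN^{-\omega}$. The first claim follows.

For the second claim, compare this model with the one in which every $a_j$ is negated. The targets are $\eta$ and $-\eta$, and all values are now independent signs. Those at level zero have mean zero in both models. Each of the at most $N$ other values contributes Kullback–Leibler divergence at most $4\max_{k\ge2}b_k^2$. The total is $O(N\eta^2e^{-2\tau})=O(1)$. The two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$ [15, Chapter 2]. Thus every estimator has risk at least $c\eta^2$ in one of the models.

**Step 3:** *Prove part (b).*

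Use Lemma A.3 with $\tau=(\log N)/(1+\gamma)$, so that $M\le(\log N)^2$. Take $B_k=\lfloor N/(nM^2)\rfloor\ge1$. The cost is at most $N$, and the squared bias is at most $C\tau^2N^{-\omega}$. The variance conditional on the observations is at most $2M^2e^\tau/N=2M^2N^{-\omega}$.

The conditional mean is the sample average of

$$
\sum_kw_kP^kf=P^{-1}\sum_kw_kP^{k+1}f .
$$

For large $N$, this function has norm at most $2\kappa$, so its sample average has variance at most $4\kappa^2/n$. □

## Appendix C: Proof of Theorem 5.1

Each call shortens the list by one with conditional probability at least $\pi$, and otherwise lengthens it by one. Its expected length after $\min(t,T)$ calls is therefore at most $1-E\min(t,T)/\kappa$. The length is nonnegative, so $ET\le\kappa$.

Let $U_t'$ be the output of call $t$. Associate with the list the signed measure $\sum s\delta_u$, summed over its entries. In both cases of Step 1, call $t$ subtracts $S_t\delta_{U_t'}$ from this measure. The measure starts at $\delta_x$ and ends at zero, so

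$$
\sum_{t=1}^TS_t\delta_{U_t'}=\delta_x\quad\text{almost surely}. \tag{C.1}
$$

Put $g=P^{-1}f$. Applying (C.1) to $g$ gives

$$
\widetilde f-g(x)=\sum_{t\ge1}1\{T\ge t\}\,S_t\{Pg(U_t)-g(U_t')\}.
$$

The event $\{T\ge t\}$ and the pair $(U_t,S_t)$ are determined before call $t$, so the summands are martingale differences. By Lemma A.1, their conditional variances are at most

$$
4\pi(1-\pi)\kappa^2\|f\|^2\,1\{T\ge t\}=(\kappa^2-1)\|f\|^2\,1\{T\ge t\}.
$$

The series thus converges in $L^2$, with mean zero and variance at most $(\kappa^2-1)\|f\|^2ET$.

Finally, $Eg(X^*)=\mu Pg=\mu f$ and $\operatorname{Var}g(X^*)\le\kappa^2\|f\|^2$. Hence (5) is unbiased, with variance at most $\{\kappa^2/n+\kappa(\kappa^2-1)/(nB)\}\|f\|^2$. □

## Appendix D: Proof of Theorem 5.2

Put $\varepsilon=R^{1/5}$. By enlarging $C$, we may assume that $\varepsilon$ is smaller than a constant depending on $\pi_0$. All implied constants depend only on $\pi_0$.

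**Step 1:** *Construct a prior.*

Define

$$
h=\frac\varepsilon\kappa,\quad \lambda=\frac{1+\varepsilon}\kappa,\quad v=1-(\lambda+h)^2,\quad a=\frac1{n\lambda},\quad b=\frac v{N\lambda^2h},
$$

and

$$
R'=\frac1{n\lambda^2}+\frac v{N\lambda^4}.
$$

Then $v>0$ and $\{1-O(\varepsilon)\}R\le R'\le R$.

Give each cell $c$ an independent uniform label $\xi_c\in\{-1,1\}$. Put $\lambda_c=\lambda+h\xi_c$ and $y_c=a-b\xi_c$. The channel preserves the cell and reverses the sign with probability $(1-\lambda_c)/2$. It belongs to $\mathcal C_\pi$ because $\lambda_c\ge1/\kappa$.

For $|\theta|\le\theta_0=h/(a+b)$, let $\mu$ choose a uniform cell $c$ and a sign with mean $\theta y_c/\lambda_c$. This mean has absolute value at most $\varepsilon$. An observed sign in cell $c$ has mean $\theta y_c$. Averaged over the labels, $\mu f_0$ has mean $\theta\Delta$ and variance at most $1/L\le R^3$, where

$$
\Delta=\frac{a\lambda+bh}{\lambda^2-h^2}\ge R' .
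$$

Write the observations as $(c_i,s_i)$. Let $D$ be the event that the $c_i$ are distinct. It is independent of $\theta$ and the labels, and $\Pr(D)\ge1-n^2/L\ge1-R$.

**Step 2:** *Bound the information available to the procedure, conditionally on $D$.*

The *transcript* consists of the internal randomness, the observations, and all calls with their outputs. Relative to $\theta=0$, the joint density of the labels and the transcript is $\prod_i(1+\theta s_iy_{c_i})$. The density of the transcript alone is therefore a polynomial in $\theta$, bounded above and away from zero. Its score is the conditional expectation of

$$
Z=\sum_{i=1}^n\frac{s_iy_{c_i}}{1+\theta s_iy_{c_i}}=\sum_{i=1}^n(A_i+H_i\xi_{c_i}).
$$

Here $A_i$ and $H_i$ depend only on $(\theta,s_i)$, and $|H_i|\le b/(1-\varepsilon)^2$ by the mean value theorem.

Let $Z_t$ be the conditional expectation of $Z$ after $t$ calls, held constant once the procedure stops. This is a bounded martingale. The observed signs are independent with mean $\theta a$, so $EZ_0^2=na^2/(1-\theta^2a^2)$.

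At every stage, the likelihood factorizes over cells, so the labels remain conditionally independent. A call in cell $c$ changes only the conditional law of $\xi_c$. Code its outcome as $O=1$ if the sign is retained, and $O=-1$ otherwise. Given the labels, $O$ has mean $\lambda+h\xi_c$. Since $O$ is binary, the change in the conditional mean of $\xi_c$ has conditional variance

$$
\frac{\operatorname{Cov}(\xi_c,O\mid\text{past})^2}{\operatorname{Var}(O\mid\text{past})}\le\frac{h^2}{v}.
$$

The expected number of calls given $D$ is at most $N/\Pr(D)$. Summing the squared martingale increments bounds the Fisher information of the transcript by

$$
I(\theta)\le\{1+O(\varepsilon)\}\Big(na^2+\frac{Nb^2h^2}{v}\Big)=\{1+O(\varepsilon)\}R' .
$$

**Step 3:** *Apply the van Trees inequality.*

Give $\theta$ the squared-cosine prior on $[-\theta_0,\theta_0]$. It vanishes at both endpoints and has Fisher information $J\le10/\theta_0^2$. Since $a\le\lambda R'$, $b\le\lambda^2R'/h$ and $\lambda/h\le2/\varepsilon$, we have $1/\theta_0\le6R'/\varepsilon^2$. As $R'\le\varepsilon^5$, it follows that $J\le360\varepsilon R'$.

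The van Trees inequality [5] now gives

$$
E\{(\widehat m-\theta\Delta)^2\mid D\}\ge\frac{\Delta^2}{EI(\theta)+J}\ge\{1-O(\varepsilon)\}R .
$$

Multiply by $\Pr(D)$ to remove the conditioning. Since $E(\mu f_0-\theta\Delta)^2\le R^3$, the triangle inequality in $L^2$ gives $E(\widehat m-\mu f_0)^2\ge\{1-O(\varepsilon)\}R$. The maximum risk is at least this average risk. □

## Appendix E: Proof of Theorem 5.3

### E.1. Proof of Part (a)

Constants in this proof depend only on $(d,\alpha,\beta)$. By (A2) and Hölder's inequality, an affine function of boundedly many coordinates of $X$ or $X^*$, with bounded coefficients, has bounded exponential moments of every fixed order.

**Step 1:** *Separate the incorrect neighbourhoods.*

Let $\mathcal L_r(\ell)=E\{X_r-\ell(X)\}^2$ for continuous $r$, and $\mathcal L_r(\ell)=Ee^{-X_r\ell(X)}$ for discrete $r$. Put $\Delta=\ell(X)-\ell_r^*(X)$. Conditioning on the other variables gives

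$$
\mathcal L_r(\ell)-\mathcal L_r(\ell_r^*)=\begin{cases}E\Delta^2,&r\in V^{\mathrm C},\\ E\{(\cosh\Delta-1)/\cosh\ell_r^*\},&r\in V^{\mathrm D}.\end{cases} \tag{E.1}
$$

If $\ell\in\mathcal G_r$ has the wrong support, then $\Delta$ has a slope of absolute value at least $\alpha$ on some coordinate $t$. Hence

$$
E\Delta^2\ge\alpha^2E\operatorname{Var}(X_t\mid X_j,\ j\ne t)\ge c .
$$

Indeed, the expected conditional variance is $\sigma_t^2$ for continuous $t$, and is $E\cosh^{-2}\ell_t^*\ge1/E\cosh^2\ell_t^*$ for discrete $t$. For discrete $r$, the inequality $\cosh\Delta-1\ge\Delta^2/2$ and Cauchy–Schwarz bound (E.1) below by

$$
\frac{(E\Delta^2)^2}{2E(\Delta^2\cosh\ell_r^*)} .
$$

Thus every candidate with the wrong support has excess loss at least some $c_0>0$, which does not depend on $h$.

On the other hand, rounding the coefficients of $\ell_r^*$ to the nets gives a candidate with the correct support and excess loss $O(h^2)$. Fix $h$ so that this is at most $c_0/4$.

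**Step 2:** *Estimate all the losses.*

Let $F=F_{r,\ell}$. By (2), the law of $X^{*\mathrm D}$ given $(X^{*\mathrm C},X^{\mathrm D})$ is $P(X^{\mathrm D},\cdot)$. Theorem 5.1 and integration over the Gaussian error give

$$
EY_i(F)=EF(X^{*\mathrm C},X^{\mathrm D})=\mathcal L_r(\ell).
$$

Theorem 5.1 and Lemma A.1 also give

$$
EY_i(F)^2\le(\kappa^2+\kappa^3/B)\,E\max_{u\in\mathcal X}F(X^{*\mathrm C},u)^2\le C'\kappa^2 .
$$

By Chebyshev's inequality, for large enough $C$ each group average is within $c_0/4$ of $\mathcal L_r(\ell)$ with probability at least $3/4$. By Hoeffding's inequality, the median has this accuracy except with probability $e^{-K/8}$. There are $O(p^{d+1})$ pairs $(r,\ell)$, so all medians have this accuracy with probability at least $1-\delta$. On that event, every $\widehat\ell_r$ has the correct support. The budget is $\kappa nB\le2\kappa^2n$. □

### E.2. Proof of Part (b)

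Let $\vartheta=\tanh\alpha$. For $j=2,\dots,p$, consider the Ising model $\mu_j(x)=2^{-p}(1+\vartheta x_1x_j)$, whose only edge is $(1,j)$. By Fano's inequality, identifying $j$ with probability $2/3$ forces the average Kullback–Leibler divergence of the transcript from any fixed reference law to be at least $\frac23\log(p-1)-\log2\ge c\log p$.

First, let the channel reverse $x_1$ with probability $1-\pi$. It does not depend on $j$, so calls contribute no divergence. An observation has mass function $2^{-p}(1+\vartheta x_1x_j/\kappa)$, whose divergence from uniform is at most $\kappa^{-2}$. This proves the bound on $n$.

Next, put $\lambda=1/\{\kappa(1-\vartheta)\}$. Under model $j$, let the channel reverse $x_1$ with probability $\{1-\lambda(1-\vartheta x_1x_j)\}/2$. This channel belongs to $\mathcal C_\pi$, since $1/\kappa\le\lambda(1\pm\vartheta)\le1/2$. The observations are uniform for every $j$. As the reference, take uniform observations and reversal probability $(1-\lambda)/2$. Each call contributes divergence at most $\lambda^2\vartheta^2/(1-\lambda^2)\le C/\kappa^2$. The chain rule bounds the total by $CN/\kappa^2$, which proves the bound on $N$. □

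## Appendix F: Proof of Theorem 5.4

**Step 1:** *Construct the family.*

Divide $\mathcal X$ into the two classes $\{f_0=1\}$ and $\{f_0=-1\}$, each of size $L$. Let $k=\lfloor L/\{2(1-\pi)\}\rfloor$. Consider all permutations $\sigma$ that send exactly $k$ states of each class to the other class. With $\Pi_\sigma$ denoting the permutation matrix, set

$$
P_\sigma=\pi I+(1-\pi)\Pi_\sigma=\Pi_\sigma\{(1-\pi)I+\pi\Pi_\sigma^{-1}\}.
$$

Lemma A.1, applied to the last factor, gives $\|P_\sigma^{-1}\|\le1/(1-2\pi)$.

Draw $\sigma$ uniformly from this family. Under the uniform model, the observations are uniform and independent of $\sigma$. Under the model with one edge, they have mass function $2^{-p}\{1+\vartheta\psi(y)\}$, where $\vartheta=\tanh\alpha$ and

$$
\psi(y)=\pi f_0(y)+(1-\pi)f_0(\sigma^{-1}y)=f_0(y)\{1-2(1-\pi)\chi(y)\}.
$$

Here $\chi(y)$ indicates that $y$ and $\sigma^{-1}y$ lie in different classes.

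**Step 2:** *Show that the predecessors of the observations are rarely found.*

Let a call at $x$ reveal $\sigma(x)$, which can only help the procedure. We may assume $n\ge1$, since calls alone have the same law in both models. Put $q=n+20N$, and suppose that $nq\le L/40$.

Call a transcript *good* if it contains at most $20N$ calls, its observations $y_1,\dots,y_n$ are distinct, and no revealed value $\sigma(x)$ equals an observation. Under the uniform model, given the past, $\sigma$ is uniform among the permutations in the family that agree with the revealed values. This law is invariant under relabelling the unrevealed images within either class. A new call therefore reveals an observation with probability at most $n/(L-q)$, as long as at most $20N$ calls have been made. Together with Markov's inequality and a union bound for repeated observations, this gives

$$
\Pr(\text{good})\ge1-\frac1{20}-\frac{2nq}L .
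$$

**Step 3:** *Compare the two models on good transcripts.*

The likelihood ratio of a transcript is the conditional expectation of $\prod_i\{1+\vartheta\psi(y_i)\}$ under the uniform model. Condition on a good transcript and on $\chi(y_1),\dots,\chi(y_{i-1})$. By the same symmetry, the probability that $\chi(y_i)=1$ is $(k-j')/(L-j)$ for some $0\le j'\le j\le q$. It differs from $1/\{2(1-\pi)\}$ by at most $4q/L$. Hence the conditional mean of $\psi(y_i)$ has absolute value at most $8q/L$.

All factors in the product are nonnegative. Successive conditioning shows that the likelihood ratio is at least $(1-8q/L)^n\ge1-8nq/L$. The total variation distance between the two laws of the transcript is therefore at most

$$
\frac1{20}+\frac{10nq}{L}\le0.3 .
$$

Two error probabilities of at most $1/3$ require a distance of at least $1/3$. Thus $nq>L/40$, which implies $n(n+N)\ge2^p/1600$. □
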